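\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\diff{\mathrm{diff}}
\def\op{\mathrm{op}}
\def\tr{\operatorname{tr}}
\def\R{\mathbf{R}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\ba{\mathbf{a}}
\def\bc{\mathbf{c}}
\def\bi{\mathbf{i}}
\def\eps{\varepsilon}
\def\trans{^{\mathsf T}}

\begin{document}

\title{A Short Proof of the Gaussian Limits for Change-point Detection with Graph-induced Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based change-point tests are calibrated through the Gaussian limits of two processes under the permutation null distribution. For graph-induced ranks, Zhou and Chen established these limits under six conditions, both for a single change-point and for a changed interval. Existing arguments for such limits use Stein's method under an auxiliary bootstrap distribution, or martingales. This paper gives a short proof by moments. Each mixed moment is written exactly as a combination of a fixed number of sums over unrestricted indices, and one elementary estimate shows that only the Gaussian terms survive. The proof treats both alternatives at once, uses four of the six conditions, and needs no variance formula. It also gives the limiting covariances and applies to arbitrary real symmetric weights.
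\end{abstract}

\section{Introduction}

To test whether the distribution of a sequence of observations changes, one can compute a two-sample statistic for every candidate change-point or changed interval. Statistics built on a similarity graph make this possible for high-dimensional and non-Euclidean data \cite{chen2015,chu2019}. Zhou and Chen \cite{ring} weight the edges by the graph-induced ranks of \cite{rise}. Their main theorem states that the two processes underlying their test have independent Gaussian limits in finite-dimensional distributions, and their analytic $p$-values rest on it.

Two approaches to such limits are in use. The first \cite{chen2015,chu2019,zhu2024} replaces the permutation by independent labels, applies Stein's method for locally dependent sums, and returns to the permutation by conditioning on the group sizes. It requires many graph sums to be bounded separately, and the six conditions of \cite{ring} closely parallel those obtained in this way in \cite{zhu2024}. The second is due to Wu, Cai, Chen and Zhou \cite{wu2026}, who use the fact that the two processes, once rescaled, are martingales in the candidate change-point. They obtain weaker conditions, tightness, and an extension to several graphs. Their limit theorem concerns a single change-point and does not include the changed interval.

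The method of moments is older than either approach and has a long history for permutation statistics \cite{wald1944,daniels1944,pham1989}. For graph-based tests, however, the conditions available from it were found to be more restrictive than those from Stein's method \cite[Section 2.4]{zhu2024}. Its usual form is also laborious, because a moment expands into sums over \emph{distinct} indices. Such sums do not factorize, and centering does not make them vanish.

We show that the method of moments becomes short, and reaches the weaker conditions of \cite{wu2026}, when the expansion is made in sums over \emph{unrestricted} indices. Each such sum is either exactly one or negligible, and only the coefficients of the former have to be computed. Section \ref{sec:method} reduces the statistics to a linear and a quadratic form. Section \ref{sec:asymptotic} states the theorem and derives it from the lemmas, and Section \ref{sec:discussion} compares the approaches. All lemmas are proved in the Supplement at the end of the paper.

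\section{Method}
\label{sec:method}

We use the notation of \cite{ring,rise}, with $n\ge4$ and $[n]=\{1,\ldots,n\}$. Given nested similarity graphs $G_1\subset\cdots\subset G_k$ on $n$ observations, the graph-induced rank of $(i,j)$ is the number of these graphs containing that edge. Averaging this matrix with its transpose gives $\R=(R_{ij})$. In what follows, $\R$ may be any real symmetric $n\times n$ matrix with zero diagonal. Put
\[
\bar R_{i\cdot}=\frac{\sum_jR_{ij}}{n-1},\quad
r_0=\frac{\sum_i\bar R_{i\cdot}}{n},\quad
r_1^2=\frac{\sum_i\bar R_{i\cdot}^2}{n},\quad
r_d^2=\frac{\sum_{i,j}R_{ij}^2}{n(n-1)},
\]
and let $\widetilde R_{i\cdot}=\bar R_{i\cdot}-r_0$ and $V_r=r_1^2-r_0^2=n^{-1}\sum_i\widetilde R_{i\cdot}^2$.

Under the permutation null distribution, $\R$ is fixed and observation $i$ is placed at time $\pi(i)$, where $\pi$ is a uniform permutation of $[n]$. For $0\le t_1<t_2\le n$, let $T=\{i:t_1<\pi(i)\le t_2\}$ and $t=t_2-t_1$, and define\footnote{Thus $U_2$ includes pairs with one observation on each side of the interval, in agreement with the verbal definition and the moment formulas in \cite[Section II]{ring}.}
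\[
U_1=\sum_{i,j\in T}R_{ij},\quad
U_2=\sum_{i,j\notin T}R_{ij},\quad
U_{\diff}=U_1-U_2,\quad
U_w=\frac{n-t-1}{n-2}U_1+\frac{t-1}{n-2}U_2 .
\]
Standardizing $U_{\diff}$ and $U_w$ to mean zero and variance one gives $Z_{\diff}(t_1,t_2)$ and $Z_w(t_1,t_2)$. For a single change-point one uses $Z_{\diff}(t)=Z_{\diff}(0,t)$ and $Z_w(t)=Z_w(0,t)$. The test of \cite{ring} scans $\max(Z_w,|Z_{\diff}|)$.

We first remove the row effects from $\R$. Define a vector $\bc$ and a symmetric matrix $\D$ by
\begin{equation}
c_i=\frac{n-1}{n-2}\widetilde R_{i\cdot},\qquad
D_{ij}=R_{ij}-r_0-c_i-c_j\ \ (i\ne j),\qquad D_{ii}=0 .
\label{eq:center}
\end{equation}
Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Euclidean, Frobenius and spectral norms. When $\bc$ and $\D$ are nonzero, set
\[
\ba=\frac{\bc}{\|\bc\|},\qquad \B=\frac{\D}{\|\D\|_F},\qquad
\eps_n=\max\Big\{\max_i|a_i|,\ \|\B\|_{\op}\Big\}\le1 .
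\]
By an interval we mean a set $I=(u,v]$ with $0\le u<v<1$, and $|I|$ is its length. Let $x_i(I)$ be the indicator of $\pi(i)/n\in I$, and let
\[
L(I)=\sum_ia_i\,x_i(I),\qquad Q(I)=\sum_{i,j}B_{ij}\,x_i(I)\,x_j(I).
\]

\begin{lemma}
\label{lem:forms}
The entries of $\ba$ sum to zero, as do those of each row of $\B$. For $I=(u,v]$ and $(t_1,t_2)=(\lfloor nu\rfloor,\lfloor nv\rfloor)$,
\[
U_{\diff}-\E U_{\diff}=2(n-2)\|\bc\|\,L(I),\qquad
U_w-\E U_w=\|\D\|_F\,Q(I).
\]
\end{lemma}

The verification is in Supplement S1.

\begin{remark}
This reduction is known. Formula \eqref{eq:center} is the usual Hoeffding-type decomposition of a double-indexed permutation statistic (see, e.g., \cite{zhao1997}), called $U$-centering in \cite{szekely2014}. For $t_1=0$, Lemma \ref{lem:forms} appears in \cite[Section 3.1]{wu2026}.
\end{remark}

\section{Asymptotic properties}
\label{sec:asymptotic}

\subsection{Null limits of the basic processes}

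Write $\alpha_n\prec\beta_n$ if $\alpha_n/\beta_n\to0$, and $\alpha_n\precsim\beta_n$ if this ratio is bounded. The hypotheses of \cite[Theorem 1]{ring} are Conditions
\begin{align*}
&(1)\ \ r_1\prec r_d;
&&(2)\ \ \sum_i\Big(\sum_jR_{ij}^2\Big)^2\precsim n^3r_d^4;\\
&(3)\ \ \sum_i|\widetilde R_{i\cdot}|^3\prec(nV_r)^{1.5};
&&(4)\ \ \sum_i\widetilde R_{i\cdot}^3\prec nr_dV_r;\\
&(5)\ \ \Big|\sum_i\sum_{j\ne s}R_{ij}R_{is}\widetilde R_{j\cdot}\widetilde R_{s\cdot}\Big|\prec n^3r_d^2V_r;
&&(6)\ \ \sum_{i,j}\sum_{s,l\ne i,j}R_{ij}R_{js}R_{sl}R_{li}\prec n^4r_d^4 .
\end{align*}
The following statement contains that theorem.

\begin{theorem}
\label{thm:main}
Suppose that Conditions (1), (2), (3) and (6) hold or, more generally, that $\eps_n\to0$. Then, under the permutation null distribution, as $n\to\infty$:
\begin{enumerate}
\item the joint finite-dimensional distributions of $Z_{\diff}(\lfloor nu\rfloor)$ and $Z_w(\lfloor nu\rfloor)$, $0<u<1$, tend to those of two independent centered Gaussian processes;
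\item the joint finite-dimensional distributions of $Z_{\diff}(\lfloor nu\rfloor,\lfloor nv\rfloor)$ and $Z_w(\lfloor nu\rfloor,\lfloor nv\rfloor)$, $0<u<v<1$, tend to those of two independent centered Gaussian random fields.
\end{enumerate}
\end{theorem}

\begin{remark}
The requirement $\eps_n\to0$ is (C1)--(C2) of \cite{wu2026}, where it is already shown to be weaker than Conditions (1)--(6). It combines H\'ajek's condition for linear forms \cite{hajek1960} with the eigenvalue condition for quadratic forms \cite{dejong1987}. Our contribution is the proof, which also covers part 2) under this requirement.
\end{remark}

Denote the limits by $Z^*_{\diff}(I)$ and $Z^*_w(I)$, where $I=(0,u]$ in part 1) and $I=(u,v]$ in part 2). Put
\[
\Gamma(I,J)=|I\cap J|-|I||J|,\qquad
\rho(I,J)=\frac{\Gamma(I,J)}{\sqrt{\Gamma(I,I)\Gamma(J,J)}} .
\]

\begin{theorem}
\label{thm:cov}
The covariance functions of $Z^*_{\diff}$ and $Z^*_w$ are $\rho$ and $\rho^2$, respectively.
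\end{theorem}

In particular, the limits do not depend on $\R$. Taking $I=(0,u]$ and $J=(0,v]$ recovers \cite[Theorem 2]{ring}.

\subsection{Convergence of mixed moments}

The conditions on $\R$ enter only through the next lemma, which is proved in Supplement S2.

\begin{lemma}
\label{lem:conditions}
Under Conditions (1), (2), (3) and (6), $\bc$ and $\D$ are nonzero for large $n$, and $\eps_n\to0$.
\end{lemma}

Fix intervals $I_1,\ldots,I_p$ and $J_1,\ldots,J_q$, with repetitions allowed. Let $m=p+2q$, assume $n\ge m$, and set $I_{p+2s-1}=I_{p+2s}=J_s$ for $s\in[q]$. Multiplying out gives
\begin{equation}
M_n:=\E\Big[\prod_{s=1}^pL(I_s)\prod_{s=1}^qQ(J_s)\Big]
=\sum_{\bi\in[n]^m}f(\bi)\,\E\prod_{s=1}^mx_{i_s}(I_s),
\label{eq:moment}
\end{equation}
where
\[
f(\bi)=a_{i_1}\cdots a_{i_p}\,B_{i_{p+1}i_{p+2}}\cdots B_{i_{m-1}i_m}.
\]
For a partition $\sigma$ of $[m]$, let $S_n(\sigma)$ be the sum of $f(\bi)$ over all $\bi$ that are constant on each block of $\sigma$. Thus every block carries one summation index, and \emph{different blocks may take the same value}. For example, when $p=0$ and $q=3$, two of these sums are $\tr\B^3$ and $\sum_{i,j}B_{ij}^3$.

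A \emph{pairing} is a partition whose blocks all have size two. We call a pairing \emph{matched} if it arranges all the factors of $f$ in couples of the form $a_ia_i$, $B_{ij}B_{ij}$ or $B_{ij}B_{ji}$.

\begin{lemma}
\label{lem:expansion}
We have $M_n=\sum_\sigma\kappa_n(\sigma)S_n(\sigma)$, where $\sigma$ runs over the partitions of $[m]$ and each coefficient $\kappa_n(\sigma)$ has a finite limit. If $\sigma$ is a pairing, this limit is $\prod_{\{s,s'\}\in\sigma}\Gamma(I_s,I_{s'})$.
\end{lemma}

\begin{lemma}
\label{lem:sums}
If $\sigma$ is a matched pairing, then $S_n(\sigma)=1$. For every other partition, $|S_n(\sigma)|\le\eps_n$.
\end{lemma}

These lemmas are proved in Supplements S3 and S4. To conclude, we need two textbook facts. Let $\mathcal P_h$ be the set of pairings of $[h]$. It is empty for odd $h$, and $\mathcal P_0$ consists of the empty pairing.
\begin{itemize}
\item Isserlis' formula \cite{isserlis1918}: a centered Gaussian vector satisfies $\E(\xi_1\cdots\xi_h)=\sum_{P\in\mathcal P_h}\prod_{\{s,s'\}\in P}\E(\xi_s\xi_{s'})$.
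\item The method of moments \cite[Theorems 29.4 and 30.2]{billingsley1995}: random vectors whose mixed moments all converge to those of a Gaussian vector converge to it in distribution.
\end{itemize}

\begin{IEEEproof}[Proof of Theorems \ref{thm:main} and \ref{thm:cov}]
By Lemma \ref{lem:conditions} we may assume $\eps_n\to0$. The number of partitions of $[m]$ is fixed, so Lemmas \ref{lem:expansion} and \ref{lem:sums} show that only matched pairings contribute to the limit of $M_n$. A matched pairing is specified by pairing the $p$ linear factors, pairing the $q$ quadratic factors, and choosing one of two orientations for each quadratic couple. Hence
\[
M_n\longrightarrow
\Big(\sum_{P\in\mathcal P_p}\prod_{\{s,s'\}\in P}\Gamma(I_s,I_{s'})\Big)
\Big(\sum_{P\in\mathcal P_q}\prod_{\{s,s'\}\in P}2\Gamma(J_s,J_{s'})^2\Big).
\]
The cases $(p,q)=(2,0)$ and $(0,2)$ show that $\Gamma$ and $2\Gamma^2$ are limits of covariance functions, so they are covariance functions. By Isserlis' formula, the right side is the corresponding mixed moment of two independent centered Gaussian families with these covariances. Therefore $(L,Q)$ converges to that pair in finite-dimensional distributions.

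By Lemma \ref{lem:forms}, the statistics $Z_{\diff}$ and $Z_w$ for an interval $I$ equal $L(I)/\sqrt{\E L(I)^2}$ and $Q(I)/\sqrt{\E Q(I)^2}$. We have just seen that $\E L(I)^2\to\Gamma(I,I)=|I|(1-|I|)>0$ and $\E Q(I)^2\to2\Gamma(I,I)^2$. Both theorems follow.
\end{IEEEproof}

\begin{remark}
The tools behind the last two lemmas are classical. Lemma \ref{lem:expansion} is M\"obius inversion on set partitions \cite{rota1964}, although the M\"obius function itself is never needed. The same passage between distinct and unrestricted indices is basic in the theory of permutation-invariant random matrices \cite{gabriel2015,male2020}. The iterated Cauchy--Schwarz bound in the proof of Lemma \ref{lem:sums} is a form of Finner's inequality \cite{finner1992}. Separating cycles from configurations with a vertex of higher degree is familiar from moment calculations for independent labels \cite{bdm2017}.
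\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Kernel and distance weights}

Nothing above requires the weights to be ranks, or even to be nonnegative. Theorems \ref{thm:main} and \ref{thm:cov} therefore also contain \cite[Theorem 4]{ring} on kernel and distance weights, without its additional Condition (7) on the largest weight.

\subsection{Comparison with other approaches}

The Stein approach needs a second probability model, a normal approximation theorem for dependent sums, a variance bound for the error term of that theorem, and a conditioning argument. A martingale approach stays with the permutation, but needs a martingale central limit theorem, whose hypotheses on the quadratic variations and the increments call for further moment estimates. The changed interval would need an additional argument, since $Q((u,v])$ is not an increment of the process $v\mapsto Q((0,v])$. Here all of these steps are replaced by Lemmas \ref{lem:expansion} and \ref{lem:sums}. The order of time plays no role in them, so one calculation gives both parts of the theorem, the independence, the normalization and the covariances.

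This comparison refers to the methods as described in the main texts of \cite{zhu2024,wu2026}; we have not examined the supplementary proofs of \cite{ring,wu2026}. Like \cite[Theorem 1]{ring}, our result concerns finite-dimensional distributions. For tightness, see \cite{chu2023,wu2026}.

\section*{Supplement}

\subsection*{S1. Proof of Lemma \ref{lem:forms}}

We have $\sum_ic_i=0$, so the $i$th row of $\D$ sums to $(n-1)\widetilde R_{i\cdot}-(n-2)c_i=0$. Put $C=\sum_{i\in T}c_i$ and $H=\sum_{i,j\in T}D_{ij}$. The zero sums give $\sum_{i\notin T}c_i=-C$ and
$\sum_{i,j\notin T}D_{ij}=-\sum_{i\notin T,\,j\in T}D_{ij}=H$. Hence
\begin{align*}
U_1&=t(t-1)r_0+2(t-1)C+H,\\
U_2&=(n-t)(n-t-1)r_0-2(n-t-1)C+H .
\end{align*}
Up to additive constants, $U_{\diff}$ is therefore $2(n-2)C$ and $U_w$ is $H$. By symmetry, $\E C$ and $\E H$ are multiples of $\sum_ic_i=0$ and $\sum_{i\ne j}D_{ij}=0$. Finally, $i\in T$ exactly when $x_i(I)=1$. \hfill$\blacksquare$

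\subsection*{S2. Proof of Lemma \ref{lem:conditions}}

Conditions (1) and (3) entail $r_d>0$ and $V_r>0$ for large $n$. Then $\bc\ne0$, and Condition (3) gives
\[
\max_i|a_i|^3\le(nV_r)^{-1.5}\sum_i|\widetilde R_{i\cdot}|^3\to0 .
\]
In $\tr\R^4=\sum_{i,j,s,l}R_{ij}R_{js}R_{sl}R_{li}$, every nonzero term missing from Condition (6) has $s=i$ or $l=j$. Each of these two families consists of nonnegative terms and adds up to the sum in Condition (2). Thus $\|\R\|_{\op}^4\le\tr\R^4=o(n^4r_d^4)$. By \eqref{eq:center} and Condition (1),
\[
\|\R-\D\|_F\le n|r_0|+2\sqrt n\,\|\bc\|\le4nr_1=o(nr_d).
\]
Since $\|\R\|_F\sim nr_d$, the triangle inequality gives $\|\D\|_F\sim nr_d$ and $\|\D\|_{\op}=o(nr_d)$. \hfill$\blacksquare$

\subsection*{S3. Proof of Lemma \ref{lem:expansion}}

The \emph{pattern} of $\bi$ is the partition $\eta$ of $[m]$ in which $s$ and $s'$ share a block exactly when $i_s=i_{s'}$. By symmetry, $\E\prod_sx_{i_s}(I_s)$ depends on $\bi$ only through $\eta$; call it $\mu_n(\eta)$. The images under $\pi$ of a fixed number of distinct indices are distributed as independent uniform draws from $[n]$ conditioned to have no ties, an event whose probability tends to one. Hence
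\begin{equation}
\mu_n(\eta)\longrightarrow\mu(\eta):=\prod_{b\in\eta}\Big|\bigcap_{s\in b}I_s\Big| .
\label{eq:mu}
\end{equation}

Write $\sigma\le\eta$ if every block of $\sigma$ lies in a block of $\eta$. Define $\kappa_n$ recursively, starting from the partition into singletons, by
\begin{equation}
\mu_n(\eta)=\sum_{\sigma\le\eta}\kappa_n(\sigma).
\label{eq:kappa}
\end{equation}
A vector $\bi$ with pattern $\eta$ is constant on the blocks of $\sigma$ exactly when $\sigma\le\eta$. Substituting \eqref{eq:kappa} into \eqref{eq:moment} and exchanging the sums therefore gives $M_n=\sum_\sigma\kappa_n(\sigma)S_n(\sigma)$.

By \eqref{eq:mu} and induction, each $\kappa_n(\sigma)$ has a finite limit $\kappa(\sigma)$, and $\mu(\eta)=\sum_{\sigma\le\eta}\kappa(\sigma)$. If all blocks of $\eta$ have size at most two, insert $|I_s\cap I_{s'}|=|I_s||I_{s'}|+\Gamma(I_s,I_{s'})$ into \eqref{eq:mu} and expand the product:
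\[
\mu(\eta)=\sum_{\sigma\le\eta}\ \prod_{\{s\}\in\sigma}|I_s|\prod_{\{s,s'\}\in\sigma}\Gamma(I_s,I_{s'}).
\]
This class of partitions is closed under refinement, so the recursion has a unique solution on it. The summand must therefore be $\kappa(\sigma)$. \hfill$\blacksquare$

\subsection*{S4. Proof of Lemma \ref{lem:sums}}

\emph{(i) Some block has size one.} Its index occurs just once in $f$. Summing over it first gives $S_n(\sigma)=0$, by the zero sums in Lemma \ref{lem:forms}.

\emph{(ii) All blocks have size two.} Shared indices link the factors of $f$ into cycles, and into paths with an entry of $\ba$ at each end. Thus $S_n(\sigma)$ is a product of terms $\tr\B^h$ with $h\ge1$ and $\ba\trans\B^h\ba$ with $h\ge0$. The pairing is matched exactly when the only terms are $\tr\B^2=1$ and $\ba\trans\ba=1$. Every other term is at most $\eps_n\le1$ in absolute value, because $\tr\B=0$ and
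\[
|\tr\B^h|\le\|\B\|_{\op}^{h-2}\,\tr\B^2\quad(h\ge3),\qquad
|\ba\trans\B^h\ba|\le\|\B\|_{\op}^h\quad(h\ge1).
\]

\emph{(iii) No block has size one, and some block has size at least three.} Call the index of one such block $i$. We may assume that no entry of $\B$ has both its indices in one block, since otherwise $S_n(\sigma)=0$. Then every index occurs in at least two factors, and $i$ occurs in at least three. For $h\ge2$ and $g_1,\ldots,g_h\in\mathbb R^n$,
\begin{equation}
\sum_j|g_1(j)\cdots g_h(j)|\le\|g_1\|\cdots\|g_h\|,
\label{eq:cs}
\end{equation}
by the Cauchy--Schwarz inequality for $g_1,g_2$ and the bound $|g(j)|\le\|g\|$ for the others.

Take absolute values in $S_n(\sigma)$ and sum over the indices other than $i$, one at a time, using \eqref{eq:cs}. Summing over $j$ replaces each factor containing $j$ by its Euclidean norm in $j$. The factors stay separate and keep their other indices, so \eqref{eq:cs} applies again at the next step. At the end, each factor without $i$ has become $\|\ba\|=1$ or $\|\B\|_F=1$, and each factor with $i$ has become
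\[
|a_i|\qquad\text{or}\qquad\Big(\sum_jB_{ij}^2\Big)^{1/2}.
\]
As functions of $i$, both are unit vectors with entries at most $\eps_n$, since a row of $\B$ has norm at most $\|\B\|_{\op}$. There are at least three such factors. Bounding one by $\eps_n$ and applying \eqref{eq:cs} to the rest gives $|S_n(\sigma)|\le\eps_n$. \hfill$\blacksquare$

\end{document}
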